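# Ziv Meets Coppersmith: Computing and Proving Bit-Exact Floating-Point Matrix Products in Subcubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A floating-point matrix product rounds after every addition. The known ways to reproduce or prove its bits therefore repeat all $n^3$ operations, and finding an algebraic shortcut has been posed as an open problem in verifiable machine learning. We give such a shortcut without changing the kernel. Our algorithm returns the exact output of the IEEE fused multiply–add loop, or of a truncating tensor core, on every input. It takes expected time $O(n^{3-\delta})$ on arbitrary matrices once the low-order bits of one of them are random; for ties-to-even we assume here that the operands are as precise as the accumulator. For short operands on a tensor core, a random order of the inner index replaces the perturbation and gives time $n^{11/4+o(1)}$, provided a constant fraction of the terms of each dot product exceed its classical error bound. We obtain zero-knowledge arguments for the native product that are sound on all inputs and whose prover is asymptotically faster than the kernel. We also show that a truly subcubic check for all inputs would give a truly subquadratic algorithm for Orthogonal Vectors and an exponential speed-up for formula satisfiability.

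**Index Terms.** Floating-point arithmetic, matrix multiplication, tensor cores, verifiable machine learning, zero-knowledge proofs, smoothed analysis.

## I. Introduction

Proofs of machine-learning computations depend on the fact that an exact matrix product can be checked in quadratic time [3], [4]. The product computed by deployed hardware has no known check of this kind. Peigné-Lefebvre et al. [2] ask for an algebraic reduction for it (problem OP-1, as reported in [1]). Khodaiemehr, Bagheri and Feng [1] obtain one for a different function, the correctly rounded product, which the server must then compute with a wider accumulator or a repair pass. They also show that tolerating the worst-case error of a native kernel lets a prover steer a language model, and they leave open how to certify the error of one specific summation order.

Existing treatments of the native product either re-execute it [5], [6] or arithmetize each operation [7], [8]. Both cost $\Theta(n^3)$. This looks unavoidable, because each rounding error depends on the accumulator and hence on all earlier errors.

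We show that this dependence is weak. While the accumulator stays between two consecutive powers of two, the error of a step is determined by the operands of that step, apart from ties. The errors of $L$ consecutive terms can then be added in any order, and one thin matrix product adds them for all $n^2$ entries at once. In the manner of Ziv [9], a cheap test certifies that an accumulator stayed in its interval, and the $L$ terms are replayed only where the test fails.

Three problems have to be solved. The error of a step depends on the low bits of a product, and we must give it low rank (Lemma 4). Ties-to-even carries a parity from step to step (Lemma 5). Finally, the test must rarely fail (Propositions 1 and 2). Table I lists the results. A term is *visible* if it is at least as large as the classical error bound of its dot product, and operands are *narrow* if they have $O(1)$ significant bits.

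**Table I. Contributions.** Running times are expectations.

| input | kernel | result | where |
|---|---|---|---|
| any matrices, any order, low bits of $B$ random | all; for ties-to-even, $B$ as precise as the accumulator | $O(n^{3-\delta})$ | Theorem 2(a) |
| random order, $n^\varepsilon$ visible terms | all but ties-to-even | $O(n^{3-\delta})$ | Theorem 2(b) |
| random order, narrow, $\Omega(n)$ visible terms | all but ties-to-even | $n^{11/4+o(1)}$ | Theorem 2(b) |
| random order, narrow, $n^\varepsilon$ visible terms | ties-to-even | $n^3/2^{\Omega(\sqrt{\log n})}$ | Theorem 2(c) |
| all of the above | as above | zero-knowledge prover of comparable cost | Corollary 1 |
| worst case | each kernel | as hard as Orthogonal Vectors and formula satisfiability | Theorem 3 |

*Scope and limitations.* (i) The results are asymptotic and we claim no practical speed-up. The constant $\delta$ is very small, and the bound $n^{11/4+o(1)}$ hides a factor exponential in the block size of the tensor core. (ii) We treat one chain of accumulations per entry, formats with an exponent window of $O(\log n)$ bits, and no subnormals, overflow or underflow. (iii) For ties-to-even with an accumulator wider than the operands, which is the native kernel of [1], our saving is superpolylogarithmic but not polynomial, and it needs narrow operands. (iv) The hypotheses on the input concern running time only. Correctness and soundness do not use them. Outlined proofs are given in full in the supplementary material.

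## II. Preliminaries

Logarithms are binary, $[\cdot]$ is an indicator, $\{y\}=y-\lfloor y\rfloor$, and $\mathbf e(y)=\exp(2\pi\mathrm i y)$. The notation $\tilde O$ hides powers of $\log n$. Time is measured on a word RAM, and $n$ is sufficiently large.

### A. Formats and Kernels

After scaling by a power of two, the operands $A,B$ are $n\times n$ integer matrices with entries of absolute value below $2^w$. Here $w=\lceil c_w\log n\rceil$ for an arbitrary constant $c_w\ge1$. Narrow operands take only $O(\log n)$ distinct values.

The accumulator has $t$ significant bits and unbounded exponent. We put $\mathsf u=2^{-t}$ and assume throughout that
$$2\log n\le t=O(\log n).$$
The lower bound holds up to $n=4096$ in binary32 and up to $n=2^{26}$ in binary64.

For $s\ne0$ let $\mathrm{ex}(s)=\lfloor\log|s|\rfloor$ and $U(s)=2^{\mathrm{ex}(s)-t+1}$, and let $U(0)=0$. A *binade* is an open interval $\pm(2^e,2^{e+1})$ with $e\ge0$. The function $U$ is constant on it, and its value is the *unit* of the binade. Let $d(s)$ be the distance from $s$ to the set $\{0,\pm1,\pm2,\pm4,\dots\}$.

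**Definition 1 (Kernel).** For each $(i,j)$, a kernel starts from $s=0$ and consumes the exact products $x_l=A_{il}B_{lj}$, $l=1,\dots,n$, in *steps* of $N$ products. The matrix of final values is $\mathcal K(A,B)$.

- A *fused* kernel has $N=1$. It replaces $s$ by $s+x_l$ rounded to $t$ bits in one of the five IEEE 754 directions. The fused kernel with ties-to-even is the *even* kernel.
- A *truncating* kernel has constants $N\ge1$ and $g\ge0$. Let $e^*$ be the largest of $\mathrm{ex}(s)$ and the numbers $\mathrm{ex}(A_{il})+\mathrm{ex}(B_{lj})$ of the step, zero terms being ignored. The kernel truncates $s$ and each $x_l$ toward zero to a multiple of $2^{e^*-t+1-g}$, adds the results exactly, and truncates the sum toward zero to $t$ bits.

Truncating kernels with $(N,g)=(4,0),(8,1),(16,2)$ are the published models of the V100, A100 and H100 tensor cores for normal 16-bit operands and binary32 accumulation [5], [10].

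The accumulator is always an integer. A step with only zero products leaves it unchanged, so we pad with zeros freely. A final bias addition or output conversion costs $O(n^2)$ and is ignored. A *tie* is a step of the even kernel with $U(s)\ge2$ and $x_l\equiv U(s)/2 \pmod{U(s)}$. By convention, other kernels have no ties.

**Lemma 1 (A priori bound, cf. [11]).** Let $s$ be the accumulator after some steps, $S$ the exact sum of the products consumed, and $X$ the sum of their absolute values. Then $|s-S|$ and $U(s)$ are at most $12n\mathsf uX$. In particular, only $O(\log n)$ binades occur.

*Proof.* A step makes at most $N+2\le 3N$ errors. Each is at most $2\mathsf u(|s|+\sum|x_l|)$, with $s$ the incoming value and the sum taken over the step. By induction the total error is at most $((1+6N\mathsf u)^{n/N}-1)X\le12n\mathsf uX$. Hence $|s|\le2X$ and $U(s)\le2\mathsf u|s|\le4\mathsf uX$. ∎

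### B. Standard Tools

**Lemma 2 (Thin products [12]–[14]).** An $n\times R$ and an $R\times n$ matrix of $O(\log n)$-bit integers can be multiplied deterministically in time $\tilde O(n^2)$ if $R\le n^{1/6}$, and in time $n^{2+o(1)}$ if $R\le n^{0.29}$.

We also use three classical facts.

- *Cube slicing* [15]. A sum of independent variables, uniform on intervals of lengths $a_1,\dots,a_k$, has density at most $\sqrt2/\|a\|_2$.
- *Kolmogorov–Rogozin inequality* [16]. Suppose each of $k$ independent variables lies in any given interval of length $\ell$ with probability at most $1-y$. Then their sum lies in any such interval with probability $O(1/\sqrt{ky})$.
- *Small-bias sets* [17]. In time $(L/\epsilon)^{O(1)}$ one can construct a multiset $\mathcal R\subseteq\{0,1\}^L$ with $|\mathbb E_{r\in\mathcal R}(-1)^{r\cdot y}|\le\epsilon$ for every non-zero $y\in\{0,1\}^L$.

## III. Rounding Inside a Binade

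**Definition 2 (Simple function).** A *test* on $x\in\mathbb Z^N$ is a function $[x_r\bmod2^b\in J]$, where $J$ is an interval and $b=O(\log n)$. A function is *simple* if it is a linear combination of $O(\log n)$ products of $O(1)$ tests, with coefficients $O(1)$.

For $|x_r|<2^{2w}$, the indicators $[x_r<0]$ and $[2^b\nmid x_r]$ are tests, and so is each two's-complement bit of $x_r$. The function $\{x_r/2^b\}$ is a weighted sum of bits and is therefore simple.

**Lemma 3 (Increments do not depend on the accumulator).** For every binade $I$, with unit $U$, there is an explicit simple function $\phi_I$ such that
$$q_I(x)=\frac{x_1+\dots+x_N}{U}+\phi_I(x)$$
is always an integer and the following holds. Suppose a step with products $x$ starts at $s\in I$, and
$$m:=\sum_r\bigl(|x_r|+U[x_r\ne0]\bigr)<d(s).$$
Then its result $s'$ satisfies $|s'-s|\le m$. Unless the step is a tie, $s'=s+Uq_I(x)$.

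*Proof.* Every non-zero product has $|x_r|<d(s)<|s|$, so a truncating kernel uses $e^*=\mathrm{ex}(s)$. If $U\le1$, the step is exact and we take $\phi_I=0$. Let $U\ge2$. The $t$-bit numbers in the closure of $I$ are the multiples of $U$ in it, and $s$ is one of them.

For a fused kernel, $s+x\in I$. On $I$ the rounding is downward, upward, or to nearest with halfway cases going in a fixed direction. For the even kernel we send halfway cases down, which is correct except at ties. Each of these maps commutes with adding $s$. Thus $q_I(x)=\lfloor x/U\rfloor+[x\bmod U\in J]$ for a fixed, possibly empty, interval $J$, and $\phi_I(x)=[x\bmod U\in J]-\{x/U\}$.

For a truncating kernel put $V=\max(1,2^{-g}U)$. Alignment leaves $s$ unchanged and replaces $x_r$ by
$$y_r=x_r-V\{x_r/V\}+V[x_r<0][V\nmid x_r].$$
Since $|y_r|\le|x_r|$, the sum $s+\sum y_r$ lies in $I$. Hence $q_I$ is the floor of $\sum y_r/U$ if $I$ is positive, and its ceiling otherwise. Write
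$$\phi_I=\sum_r\frac{y_r-x_r}{U}+\Bigl(q_I-\sum_r\frac{y_r}U\Bigr).$$
The first part is simple. The second has absolute value below $1$ and depends only on the residues $y_r\bmod U$. Each residue is determined by at most $g$ bits of $x_r$ and the two tests in the formula for $y_r$. A bounded function of $N(g+2)=O(1)$ tests is a multilinear polynomial in them with bounded coefficients, so it is simple too.

In both cases, ties included, $|s'-s|\le\sum|x_r|+U$, and $s'=s$ if $x=0$. This gives $|s'-s|\le m$. ∎

## IV. Summing Increments by Thin Products

Cut the inner index into *chunks* of $L$ consecutive products, where $N\mid L$. For one chunk and a binade $I$ with unit $U$, define the $n\times n$ tables
$$
m_I=\sum_{l}\bigl(|x_l|+U[x_l\ne0]\bigr),\qquad
Q_I=\sum_{\text{steps}}q_I(x),\qquad
T_I=\sum_l[x_l\equiv U/2\bmod U].
$$
We set $T_I=0$ unless the kernel is even and $U\ge2$. The tables do not depend on the accumulators.

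Suppose an entry starts the chunk at $s\in I$ and $m_I<d(s)$. Since $d$ is 1-Lipschitz, Lemma 3 applies to each step in turn. If also $T_I=0$, the entry ends the chunk at
$$s+UQ_I.\tag{1}$$

The table $m_I$ and the sums $\sum_lx_l$ take three thin products. Since $Q_I$ and $T_I$ are integers, it remains to approximate sums of simple functions. Tabulating all operand values would give inner dimension $2^{\Theta(Nw)}$, an arbitrarily large power of $n$. The next lemma avoids this.

**Lemma 4 (Sums of simple functions).** There is $\delta_0=\delta_0(c_w,N)\in(0,1/6)$ with the following property. Let $L\le n^{\delta_0}$, let $\phi$ be simple, and let $\lambda\ge1$. The $n^2$ sums $\sum_{\text{steps}}\phi(x)$ of a chunk can all be computed within $1/4$, except with probability $2^{-\lambda}$, in time $\tilde O(\lambda n^2)$ and with $\tilde O(\lambda)$ random bits.

*Proof outline.* Sampling the Fourier series of $\phi$ reduces the task to characters $\mathbf e(\sum_k\alpha_k\eta_k)$, where the $\alpha_k$ are $W=O(\log n)$ bits of $A$ and the phases $\eta_k$ depend on $B$. A phase matters only modulo $1$, so we may choose a random representative of mean zero. The exponent is then at most $\gamma W$ in absolute value, except with polynomially small probability, for any fixed $\gamma>0$. A Taylor polynomial of degree $O(\gamma W)$ now approximates the character, and it has at most $n^{0.1}$ monomials in the bits. The full proof is in Section S-I-A. ∎

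For narrow operands longer chunks are possible, and ties can be summed as well.

**Lemma 5 (Narrow operands).** Let the operands be narrow.

(a) For $L=O(n^{1/4})$, the tables can be computed deterministically in time $n^{2+o(1)}$.

(b) For the even kernel there is $c>0$ such that, for $L\le2^{c\sqrt{\log n}}$, tables $Q_I^0,Q_I^1$ with the following property can be computed deterministically in time $\tilde O(n^2)$. An entry that starts at $s\in I$ with $m_I<d(s)$ ends at $s+UQ_I^{(s/U)\bmod2}$, with or without ties.

*Proof outline.* For (a), encode the operands of a step by an indicator vector. For (b), a tie leaves an even significand, so the direction of the next tie is the parity of the increments between the two. We count these parities with a small-bias set and a truncated binomial expansion. The full proof is in Section S-I-B. ∎

## V. The Algorithm

The algorithm keeps all $n^2$ accumulators, initially zero, and processes the chunks in order. For each chunk it computes the tables of all $O(\log n)$ binades. It then treats each entry as follows.

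1. If all products of the chunk are zero, it does nothing.
2. Otherwise, if $s$ lies in a binade $I$ with $m_I<d(s)$ and $T_I=0$, it applies (1).
3. Otherwise it *replays* the chunk step by step.

The number of replays is governed by the length of the accumulator's path, measured relative to its distance from the powers of two.

**Definition 3 (Relative length).** For one entry, let $s_l$ be the accumulator before the step that contains $x_l$. Put
$$\chi=\sum_{l:\,x_l\ne0}\min\Bigl\{1,\frac{|x_l|+U(s_l)}{d(s_l)}\Bigr\},$$
where a term with $d(s_l)=0$ equals $1$. Let $\tau$ be the number of ties of the entry. The averages over all entries are $\bar\chi$ and $\bar\tau$.

**Theorem 1.** Let $A,B$ and the kernel be arbitrary.

1. For $L\le n^{\delta_0}$, except with probability $2^{-\lambda}$ over $\tilde O(\lambda)$ random bits, the algorithm outputs $\mathcal K(A,B)$ in time
$$\tilde O\Bigl(\lambda n^2\Bigl(\frac nL+L(\bar\chi+\bar\tau)\Bigr)\Bigr).$$
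2. For narrow operands and $L=O(n^{1/4})$, a deterministic version takes time $n^{2+o(1)}(n/L+L(\bar\chi+\bar\tau))$.
3. For narrow operands, the even kernel and $L\le2^{c\sqrt{\log n}}$, a deterministic version takes time $\tilde O(n^2(n/L+L\bar\chi))$.

*Proof.* For part 1, apply Lemma 4 with parameter $\lambda+O(\log n)$, using the same random bits for every table. By a union bound all tables are correct except with probability $2^{-\lambda}$. The output is then correct by (1). The tables cost $\tilde O(\lambda n^3/L)$ and each replay costs $\tilde O(L)$. It suffices to show that an entry is replayed at most $2\chi+\tau$ times.

Consider a replayed chunk that starts at $s$. There are three cases.

- If $d(s)=0$, its first non-zero product contributes $1$ to $\chi$.
- If $s\in I$ and $m_I<d(s)$, then $T_I>0$. All steps start in $I$, so the chunk contains a tie.
- If $s\in I$ and $m_I\ge d(s)$, take the steps up to and including the first one at which the partial sum defining $m_I$ reaches $d(s)$. By Lemma 3 each starts at distance less than $d(s)$ from $s$. It therefore starts in $I$, with $d(s_l)\le2d(s)$. Together these steps contribute at least $1/2$ to $\chi$.

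This proves the bound. Part 2 uses Lemma 5(a) for the tables. Part 3 uses Lemma 5(b) and drops the condition $T_I=0$, which removes the second case. ∎

## VI. Subcubic Time and Subcubic Provers

*Perturbed inputs.* Write each non-zero entry of $B$ as $\pm M2^f$ with $2^{p-1}\le M<2^p$ and $f\ge0$, where $p$ is the precision of $B$. For $\rho<p$, a *$\rho$-perturbation* replaces the lowest $\rho$ bits of each $M$ by independent fair bits. Its relative size is of order $\sigma=2^{\rho-p}$. An adversary chooses $A$, the order, and the zeros, signs, exponents and leading bits of $B$ beforehand. The task is to reproduce the kernel on the perturbed input.

**Proposition 1.** Under a $\rho$-perturbation, every entry satisfies
$$\mathbb E\chi=\tilde O\bigl(\sqrt n/\sigma+n2^{-\rho}\bigr).$$
If $p\ge t$, then also $\mathbb E\tau\le4\,\mathbb E\chi+n2^{-\rho}$.

*Proof outline.* A partial sum is spread over a range of $\sigma$ times the Euclidean norm of its terms, and that norm can double only $O(\log n)$ times. A tie needs a significand with many trailing zeros. The full proof is in Section S-I-C. ∎

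*Random orders.* Now fix $A,B$ and apply one uniformly random permutation to the columns of $A$ and the rows of $B$. No value is altered and the exact product is unchanged. In a neural network this is a relabelling of the hidden units. A product $x_l$ is *visible* if
$$|x_l|\ge n\mathsf u\sum_k|x_k|.$$
Since $n^2\mathsf u\le1$, every product of at least average magnitude is visible.

**Proposition 2.** In a random order, an entry with at least $h\ge1$ visible products satisfies $\mathbb E\chi=\tilde O(n/\sqrt h)$.

*Proof outline.* Give the products independent arrival times. When a product arrives, a random subset of the larger visible products has already been added, and the Kolmogorov–Rogozin inequality applies to their sum. The full proof is in Section S-I-D. ∎

**Theorem 2.** For all constants $c_w,N$ and $\varepsilon>0$ there is $\delta>0$ such that $\mathcal K(A,B)$ can be computed, with error probability at most $1/n$ on every input, in the following expected times.

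(a) *Any input, any order, perturbed.* Let $B$ be $\rho$-perturbed with $\rho\ge\varepsilon\log n$ and $\sigma\ge n^{-1/2+\varepsilon}$. For the even kernel assume $p\ge t$. The time is $O(n^{3-\delta})$.

(b) *Random order.* Let every entry have at least $h\ge n^\varepsilon$ visible products, and let the kernel be any but the even one. The time is $O(n^{3-\delta})$. For narrow operands it is $n^{3+o(1)}/h^{1/4}$, with no error. This is $n^{11/4+o(1)}$ when $h=\Omega(n)$.

(c) *Random order, ties-to-even.* For narrow operands with at least $n^\varepsilon$ visible products per entry and the even kernel, the time is $n^3/2^{\Omega(\sqrt{\log n})}$, with no error.

*Proof.* In (a) and (b), Propositions 1 and 2 give $\mathbb E(\bar\chi+\bar\tau)=\tilde O(n^{1-\varepsilon/2})$. Apply Theorem 1(1) with $\lambda=\log n$ and $L=\Theta(n^{\delta_1})$, where $\delta_1=\min(\delta_0,\varepsilon/4)$. Cut the algorithm off after $\tilde O(n^3)$ steps, so that runs with a wrong table contribute $\tilde O(n^2)$ to the expectation. Any $\delta<\delta_1$ then works. For narrow operands in (b), use Theorem 1(2) with $L=\Theta(h^{1/4})$. For (c), use Theorem 1(3) with the largest permitted $L$. ∎

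*Arguments.* Fix a statistically binding, computationally hiding commitment computable in quasi-linear time. Fix also a zero-knowledge argument $\Pi$ for nondeterministic RAM programs with prover time quasi-linear in the running time, verifier time quasi-linear in the statement, and polylogarithmic communication (see [18], [19]). Factors polynomial in the security parameter $\lambda$ are suppressed.

**Corollary 1 (Proving the native product).** For every public budget $T$ with $n^2\le T\le n^3$, there is an honest-verifier zero-knowledge argument that three commitments contain matrices with $C=\mathcal K(A,B)$. Its prover takes time $\tilde O(T)$, its verifier takes time $\tilde O(n^2)$, and its communication is polylogarithmic. It is sound for all inputs. It is complete, up to negligible error, for all inputs on which the time bound of Theorem 1 is at most $T$.

*Proof.* The verifier sends the $\tilde O(\lambda)$ random bits of the algorithm. The prover uses $\Pi$ to show that the commitments have openings on which the algorithm, with these bits, outputs $C$ within $T$ steps.

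The committed matrices are fixed before the bits are drawn. Except with probability $2^{-\lambda}$, the algorithm can therefore output only $\mathcal K(A,B)$, and soundness follows from that of $\Pi$. Completeness follows from Theorem 1. The simulator draws the bits and runs the simulator of $\Pi$. ∎

By Markov's inequality, $T=n^{3-\delta/2}$ suffices for all but a polynomially small fraction of the perturbations or orders in Theorem 2(a) and (b). For narrow operands with $h=\Omega(n)$ in (b), a budget $n^{11/4+o(1)}$ suffices for almost all orders. The relation has a single valid output, so it leaves none of the slack exploited in [1].

## VII. The Worst Case

In the *formula-pair* problem [20] we are given two lists of $M$ bit vectors and a formula $F(a,b)$ with binary AND and OR gates over literals. We must decide whether some pair of vectors, one from each list, satisfies $F$.

**Theorem 3.** Fix any kernel of Definition 1 and $0<\delta<1$. Suppose one can decide whether $\mathcal K(A,B)=0$ in time $O(n^{3-\delta})$, for all matrices of $O(\log n)$-bit integers with three significant bits. Then formula-pair for formulas of depth $(\delta/9)\log M$ can be solved in time $O(M^{2-\delta/3})$.

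*Proof outline.* Adding and then subtracting a large constant rounds the accumulator to a chosen grid. This implements a threshold gate, and nested grids implement a formula. The full proof is in Section S-I-E. ∎

Such a check would solve Orthogonal Vectors in dimension $M^{\Omega(1)}$ in truly subquadratic time. By splitting the variables in half, it would also decide satisfiability of $v$-variable formulas of depth $\delta v/18$ in time $O(2^{(1-\delta/6)v})$. Several fine-grained hypotheses were refuted in 2026, including the fixed-width Strong Exponential Time Hypothesis (see [21], [22]). To our knowledge, neither consequence above is known. Theorem 3 is thus evidence that Theorem 2 needs some hypothesis on the input, and it gives a complexity-theoretic reason for the change of semantics in [1].

## VIII. Related Work

Bit-exact models of tensor cores [5], [10] support verification by re-execution [6], and circuits for single operations [7], [8] support proofs. Both take cubic work. Other systems change the function, to a correctly rounded product [1], [23] or to one whose accumulation is certified exact [24]. We know of no earlier truly subcubic method that reproduces the rounding errors of a native kernel on a general class of inputs.

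That a large accumulator quantizes each summand separately underlies error-free extraction [25] and reproducible summation [26]. Those algorithms choose the accumulator, whereas Lemma 3 applies the observation to the accumulator of a given kernel. Evaluating a polynomial on all pairs by one thin product is the polynomial method [14], [27]. Lemma 4 combines it with Fourier sampling [28] and randomized rounding [29]. Lemma 5(b) adapts the counting technique of Chan and Williams [30]. The perturbation model follows smoothed analysis [31], and formula-pair as a source of hardness is due to Abboud and Bringmann [20].

## IX. Conclusion

Rounding after every addition does not by itself force a verifier or a prover to repeat every addition. Between powers of two the errors can be summed algebraically, and a small perturbation or a random order makes the remaining work subcubic. For worst-case inputs the same goal meets a satisfiability barrier. Three problems remain open: a polynomial saving for ties-to-even with a wide accumulator, the removal of the visibility hypothesis for random orders, and a version that is faster at practical dimensions.

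# Supplementary Material

## S-I. Proofs

### A. Proof of Lemma 4

*Sampling a character.* We construct, from $O(\log n)$ fair bits, a random pair $(\kappa,\theta)\in\mathbb C\times2^{-b^*}\mathbb Z^N$ with $b^*=O(\log n)$ such that
$$\mathbb E[\kappa\,\mathbf e(\theta\cdot x)]=\phi(x)\ \text{ for all }x,\qquad|\kappa|\le\Lambda=(\log n)^{O(1)}.\tag{S1}$$

A test modulo $2^b$ has a Fourier expansion $\sum_k\hat f(k)\mathbf e(kx_r/2^b)$ over $-2^{b-1}<k\le2^{b-1}$. Summing a geometric series gives $|\hat f(k)|\le1/\max(1,2|k|)$. Draw $a\in\{0,\dots,b\}$ so that each value has probability at least $1/(2b+2)$. Then draw $k$ uniformly from the $2^a$ integers in $(-2^{a-1},2^{a-1}]$. This gives
$$\Pr[k]\ge\frac1{(2b+2)\max(1,4|k|)}.$$
Hence $\kappa=\hat f(k)/\Pr[k]$ is $O(\log n)$, and (S1) holds for a single test.

For a product of $O(1)$ tests, multiply independent samples. For a linear combination, choose each term with probability $\Omega(1/\log n)$ and divide its coefficient by that probability. This proves (S1).

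Take $K=\lceil640\Lambda^2L^2\rceil$ pairwise independent copies $(\kappa_a,\theta_a)$, which needs $O(\log n)$ bits. Fix an entry $(i,j)$. By Chebyshev's inequality,
$$\frac1K\sum_{a=1}^K\ \sum_{\text{steps}}\kappa_a\,\mathbf e(\theta_a\cdot x)\tag{S2}$$
is within $1/8$ of the desired sum with probability at least $0.9$.

*Centring the phases.* Fix a copy and a step. Write the $N$ entries of row $i$ of $A$ in that step in two's complement. This gives $W=N(w+1)$ bits $\alpha_1,\dots,\alpha_W$. The number $\theta\cdot x$ is linear in these bits, so
$$\theta\cdot x\equiv\sum_{k=1}^W\alpha_k\eta_k\pmod1.$$
Here the $\eta_k\in[0,1)$ are multiples of $2^{-b^*}$. They depend on the copy, the step and $j$, but not on $i$.

Draw independent $\zeta_1,\dots,\zeta_W$, uniform among the multiples of $2^{-b^*}$ in $[0,1)$, once for all copies, steps and entries. Put
$$\eta_k'=\eta_k-[\zeta_k<\eta_k],\qquad z=\sum_k\alpha_k\eta_k'.$$
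Then $\mathbf e(\theta\cdot x)=\mathbf e(z)$. Given $\theta$, the $\eta_k'$ are independent, have mean zero, and each ranges over an interval of length $1$. For a constant $\gamma>0$ chosen below, Hoeffding's inequality gives
$$\Pr[|z|>\gamma W]\le2\exp(-2\gamma^2W)\le2n^{-2\gamma^2}.\tag{S3}$$

*Separating rows from columns.* Let $D=\lceil35\gamma W\rceil$ and $P(z)=\sum_{k<D}(2\pi\mathrm iz)^k/k!$. For real $z$ with $|z|\le\gamma W$,
$$|\mathbf e(z)-P(z)|\le\frac{(2\pi\gamma W)^D}{D!}\le\Bigl(\frac{2\pi e}{35}\Bigr)^D\le2^{-D}\le n^{-35\gamma}.\tag{S4}$$
Using $\alpha_k^2=\alpha_k$, expand
$$P(z)=\sum_{|S|<D}\Bigl(\prod_{k\in S}\alpha_k\Bigr)P_S,\qquad
P_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}P\Bigl(\sum_{k\in S'}\eta_k'\Bigr),$$
where $S$ ranges over subsets of $\{1,\dots,W\}$. In each term the first factor is independent of $j$ and the second is independent of $i$.

For $\gamma<1/70$ the number of terms is $R\le2^{H(35\gamma)W}$, where $H$ is the binary entropy. Fix $\gamma=\gamma(c_w,N)<1/70$ so small that $R\le n^{0.1}$, and put $\delta_0=\gamma^2/2$.

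*Error and cost.* Replace every character in (S2) by $P(z)$. There are at most $KL=\tilde O(n^{3\gamma^2/2})$ of them. By (S3), all have $|z|\le\gamma W$ with probability $1-o(1)$. By (S4), the value of (S2) then changes by at most $\Lambda Ln^{-35\gamma}=o(1)$.

The modified values, for all entries together, form one matrix product of inner dimension at most $KLR\le n^{1/6}$. Its factors are built in time $\tilde O(nKLR\,2^D)=o(n^2)$, since $2^{D-1}\le R$. Their entries have magnitude $n^{O(1)}$, because $|P_S|\le2^D\exp(2\pi W)$. Fixed-point approximations with $O(\log n)$ bits therefore add an error $o(1)$, and Lemma 2 computes the real part of the product in time $\tilde O(n^2)$.

Each entry is now within $1/4$ with probability at least $0.8$. Entrywise medians of $O(\lambda+\log n)$ independent repetitions complete the proof. ∎

### B. Proof of Lemma 5

Let $v=O(\log n)$ be the number of operand values.

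(a) Let $a_i$ and $b_j$ be the operand tuples of one step. Any function of them can be written as $f(a_i,b_j)=\sum_a[a_i=a]f(a,b_j)$, a sum of $v^N$ terms. Each table is therefore a product of inner dimension at most $Lv^N\le n^{0.29}$, and Lemma 2 applies.

(b) There are no ties if $U\le1$, so let $U\ge2$. Number the products of the chunk $1,\dots,L$. Put $q_l=q_I(x_l)$, which rounds halfway cases down, and $t_l=[x_l\equiv U/2\bmod U]$. If $m_I<d(s)$, the accumulators $Uz_l$ stay in $I$, with $z_0=s/U$ and
$$z_l=z_{l-1}+q_l+t_l\,[z_{l-1}+q_l\text{ odd}].$$
Hence
$$z_L-z_0=Q_I+\frac{T_I-\Gamma}2,\qquad\Gamma=\sum_lt_l(-1)^{z_{l-1}+q_l}.$$
After a tie at position $k$, the integer $z_k$ is even. Put $t_0=(-1)^{z_0}$ and classify each tie by the preceding one. This gives
$$\Gamma=\sum_{0\le k<l\le L}t_kt_l\,[t_{k+1}=\dots=t_{l-1}=0]\,(-1)^{q_{k+1}+\dots+q_l}.\tag{S5}$$
We compute (S5) for both values of $t_0$. The tables $Q_I,T_I$ are obtained as in (a), now with inner dimension at most $n^{1/6}$.

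Let $\mathcal R$ have bias $1/(4L^2)$. Replace the indicator in (S5) by the average over $r\in\mathcal R$ of $(-1)^{\sum_{k<a<l}r_at_a}$. The result $\Gamma'$ is within $1/4$ of the integer $\Gamma$. Next substitute $t_l=(1-(-1)^{t_l})/2$ for the leading factors other than $t_0$. The integer $G=4|\mathcal R|\Gamma'$ becomes a sum of $L^{O(1)}$ terms $\pm(-1)^y$. Each exponent has the form
$$y=\sum_lf_l(A_{il},B_{lj}),\qquad f_l\in\{0,1\}.$$
As in (a), $y=\sum_{k=1}^{Lv}\alpha_k\beta_k$, with bits $\alpha_k$ depending on $i$ and bits $\beta_k$ depending on $j$.

Choose $b=O(\log L)$ so that $|G|<2^{b-1}$ for all inputs. It suffices to find $G$ modulo $2^b$, and
$$(-1)^y=(1-2)^y\equiv\sum_{k<b}\binom yk(-2)^k=\sum_{|S|<b}(-2)^{|S|}\prod_{k\in S}\alpha_k\prod_{k\in S}\beta_k\pmod{2^b}.$$
Thus $G\bmod2^b$ is read off from one product of inner dimension $L^{O(1)}(Lv+1)^b$. For $L\le2^{c\sqrt{\log n}}$ this dimension is at most $n^{O(c^2)+o(1)}$, which is below $n^{1/6}$ for small $c$. Lemma 2 completes the proof. ∎

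### C. Proof of Proposition 1

We use the following lemma here and in the next section.

**Lemma S1.** For fixed $m>0$ let $\psi_m(s)=m/\max(m,d(s))$.

1. If $|s-S|\le am$, then $\psi_m(s)\le(a+1)\psi_m(S)$.
2. Let $S$ be a random integer with $|S|\le n^{O(1)}$ that lies in any interval of length $m$ with probability at most $P$. Then $\mathbb E\psi_m(S)\le1/n+O(P\log^2n)$.

*Proof.* Part 1 follows from $d(S)\le d(s)+am$. For part 2, only $O(\log n)$ points can realize the distance $d(S)$. For $0<y\le1$, the event $\psi_m(S)\ge y$ is therefore covered by $O(y^{-1}\log n)$ intervals of length $m$. Integrate its probability over $1/n\le y\le1$. ∎

*Spread of a partial sum.* Fix an entry. For $B_{lj}=\pm M2^f$ put $\xi_l=|A_{il}|2^{f+p}$, and put $\xi_l=0$ if $B_{lj}=0$. These numbers are not random, and $\xi_l/2\le|x_l|\le\xi_l$. The products are independent. Each non-zero one is uniform on a progression with $2^\rho$ terms and spacing $2^{-p}\xi_l$.

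Fix $l$ with $\xi_l\ne0$. Let $S$ be the exact sum of the products in earlier steps, and let $Y_l$ be the Euclidean norm of their $\xi_k$. Assume first that $Y_l>0$.

Add to each of those products an independent centred uniform variable whose range is its spacing. The result is uniform on an interval of length $\sigma\xi_k$. By cube slicing, the new sum has density at most $\sqrt2/(\sigma Y_l)$. The added noise is independent of $S$ and has variance $2^{-2p}Y_l^2/12$. It is therefore at most $2^{-p}Y_l$ in absolute value with probability at least $11/12$. For every interval $J$ this gives
$$\Pr[S\in J]\le\frac{12}{11}\cdot\frac{\sqrt2\,(|J|+2^{1-p}Y_l)}{\sigma Y_l}=O\Bigl(\frac{|J|}{\sigma Y_l}+2^{-\rho}\Bigr).$$

*Relative length.* By Lemma 1, the Cauchy–Schwarz inequality and $n^2\mathsf u\le1$, both $|s_l-S|$ and $U(s_l)$ are at most $E=12Y_l/\sqrt n$. With $m=\xi_l+E$, the $l$-th term of $\chi$ is at most $\psi_m(s_l)\le2\psi_m(S)$. It is also at most $1$. By Lemma S1 its expectation is
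$$\tilde O\Bigl(\frac1\sigma\min\Bigl\{1,\frac{\xi_l}{Y_l}\Bigr\}+\frac1{\sigma\sqrt n}+2^{-\rho}\Bigr).\tag{S6}$$
If $Y_l=0$, the same bound holds with the minimum read as $1$. This case occurs for at most $N$ indices.

For the other indices, $\min\{1,\xi_l^2/Y_l^2\}\le\log(1+\xi_l^2/Y_l^2)$. The right side is at most the increase of $\log Y^2$ across the step of $l$. Non-zero values of $Y$ lie between $1$ and $n^{O(1)}$, so
$$\sum_l\min\{1,\xi_l^2/Y_l^2\}=O(\log n).$$
By Cauchy–Schwarz, $\sum_l\min\{1,\xi_l/Y_l\}=O(\sqrt{n\log n})$. Summing (S6) gives the bound on $\mathbb E\chi$.

*Ties.* Let the kernel be even and $p\ge t$. Fix $l$ with $\xi_l\ne0$ and condition on $s_l$, which is independent of the significand $M$ of $B_{lj}$. Let $2^\nu$ be the largest power of two dividing $M$. The largest power of two dividing $x_l$ is at most $2^{\nu-p}\xi_l$.

A tie requires $s_l\ne0$ and that $U(s_l)/2$ divide $x_l$. Since $U(s_l)\ge2^{-t}|s_l|$, it forces $2^\nu\ge|s_l|/(2\xi_l)$. Moreover $\Pr[\nu\ge a]\le\max(2^{-a},2^{-\rho})$. The conditional probability of a tie is therefore at most
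$$2^{-\rho}+\min\{1,2\xi_l/|s_l|\}.$$
As $\xi_l\le2|x_l|$ and $d(s_l)\le|s_l|$, the second summand is always at most four times the $l$-th term of $\chi$. Take expectations and sum over $l$. ∎

### D. Proof of Proposition 2

Fix an entry and number its products by decreasing magnitude, $|x_1|\ge|x_2|\ge\cdots$. Put $E=12n\mathsf u\sum_k|x_k|$ and $m_r=|x_r|+E$. Let $S_r$ be the exact sum of the products that precede $x_r$ in the random order.

Consider a step that starts at $s$ and whose largest product is $x_r\ne0$. By Lemma 1, $U(s)\le E$ and $|s-S_r|\le E+(N-1)|x_r|\le Nm_r$. The step thus contributes at most $N\psi_{m_r}(s)$ to $\chi$, and Lemma S1(1) gives
$$\chi\le N(N+1)\sum_{r:\,x_r\ne0}\psi_{m_r}(S_r).$$

Generate the order from independent arrival times, uniform in $[0,1]$. Fix $r\ge2$ with $x_r\ne0$ and condition on its arrival time $y$. Then $S_r=\sum_{k\ne r}x_k\epsilon_k$, with independent Bernoulli variables $\epsilon_k$ of mean $y$.

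Put $h_r=\min(r-1,h)$. For $k\le h_r$, the product $x_k$ is visible and at least as large in magnitude as $x_r$. Hence
$$|x_k|\ge\max(|x_r|,E/12)\ge m_r/13.$$
An interval of length $m_r/14$ therefore contains $x_k\epsilon_k$ with probability at most $1-\min(y,1-y)$. By the Kolmogorov–Rogozin inequality, any interval of length $m_r$ contains $S_r$ with conditional probability
$$O\bigl((h_r\min(y,1-y))^{-1/2}\bigr).$$
Adding the remaining independent summands cannot increase this bound. Its average over $y$ is $O(h_r^{-1/2})$. By Lemma S1(2),
$$\mathbb E\chi=\tilde O\Bigl(1+\sum_{r=2}^nh_r^{-1/2}\Bigr)=\tilde O(n/\sqrt h).\qquad∎$$

### E. Proof of Theorem 3

*Evaluating a formula.* Consider a complete binary AND/OR tree of depth $D$. Let each leaf be a product $\alpha\beta$ of a bit determined by the row and a bit determined by the column. Let $n\ge N2^{D+2}$. We place at most one non-zero product in each step. A constant term is realized by putting the constant in $A$ and $1$ in $B$.

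Put $U_k=2\cdot4^k$ and $K_k=3\cdot2^{t-2}U_k$. Then $K_k$ is the midpoint of the positive binade with unit $U_k$. Let $\vartheta=0$ for upward rounding, $\vartheta=1/2$ for either rounding to nearest, and $\vartheta=1$ for all other kernels.

We attach a sequence of terms to every node. A leaf has the single term $2\alpha\beta$. A gate of height $k$ has threshold $a$, equal to $1$ for OR and $2$ for AND. Its sequence consists of the sequences of its two children, followed by
$$\vartheta U_k-(a-\tfrac12)U_{k-1},\qquad K_k,\qquad-K_k.$$
There are fewer than $2^{D+2}$ terms in all. Each is an $O(\log n)$-bit integer with at most three significant bits.

We claim the following. If the sequence of a node of height $k$ starts at a multiple $s$ of $U_k$ with $0\le s\le\sum_{k\le k'<D}U_{k'}$, then it ends at $s+U_k\cdot(\text{value of the node})$.

We argue by induction on $k$. Apart from the terms $\pm K_k$ and the accumulator between them, all values below are integers of magnitude less than $2U_D\le n^2/4\le2^t/4$. Additions among them are exact, which proves the claim for leaves.

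At a gate, the induction hypothesis applies to both children in turn. If $y$ of them are true, the accumulator after the first constant is
$$s+\vartheta U_k+(y-a+\tfrac12)\,U_k/4.$$
The last summand has magnitude at most $3U_k/8$. It is positive if $y\ge a$ and negative otherwise.

Adding $K_k$ lands in the binade with unit $U_k$. There the kernel rounds to a multiple of $U_k$, with breakpoints at $\vartheta U_k$ modulo $U_k$. For a truncating kernel this holds because the incoming accumulator is positive, so both truncations round down. The result is $K_k+s+U_k[y\ge a]$. Subtracting $K_k$ is exact, which proves the claim.

Starting from $s=0$, the kernel therefore outputs $U_D$ if the formula is true and $0$ otherwise.

*Grouping.* Let $F$ have depth at most $\eta\log M$, where $\eta=\delta/9$. Split each list into groups of $\lceil M^{1/3}\rceil$ vectors, repeating vectors if necessary. Rows correspond to groups of the first list and columns to groups of the second.

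For one row and one column, the OR of $F$ over all pairs from the two groups is a formula of depth $D\le(2/3+\eta)\log M+O(1)$. Complete it to a full tree by duplicating subformulas. Each literal has the form $\alpha\cdot1$ or $1\cdot\beta$.

After padding with zeros, the construction gives square matrices of dimension $n=O(M^{2/3+\eta})$, in time $\tilde O(n^2)$. They satisfy $\mathcal K(A,B)=0$ exactly when no pair satisfies $F$. The assumed check takes time
$$O\bigl(M^{(2/3+\eta)(3-\delta)}\bigr)\le O\bigl(M^{2-2\delta/3+3\eta}\bigr)=O\bigl(M^{2-\delta/3}\bigr).\qquad∎$$
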